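# Optimal depth of regular tree ontologies: a short proof of the scaling laws, with a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the lattice gas model of annotation due to Hoyle and Brass, the preferred depth of a regular tree ontology with equally likely classes minimizes a penalized grand potential. Four scaling laws for this depth have been obtained from a dilogarithm approximation to the potential. We work with the exact potential and compare neighbouring depths. At fixed fugacity this proves both logarithmic growth laws, with bounded error. At a fixed mean number of terms per object, a one-line product inequality shows that the shallowest admissible tree is always optimal. This proves the third law. It also shows that the fourth, which predicts growth when annotators favour general terms, is false as formulated. We prove that law in two amended forms: when the mean is fixed only in the limit of large depth, and when the Helmholtz potential replaces the grand potential.

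## 1. Introduction

Large data collections are often described with terms from a hierarchical vocabulary, or ontology, and the hierarchy leaves its mark on how the terms are used. Kalankesh *et al.* [1] found Zipf's law in Gene Ontology annotations. Tibély *et al.* [2] related the frequency of a tag to its position in the hierarchy. D'Amico *et al.* [3] used random branching to model how items are distributed among the categories of a taxonomy. Hoyle and Brass [4] treated annotation as an ideal lattice gas, which let them ask how large an ontology should be for a given number of objects.

### 1.1. Scaling laws for ontology size

For a tree with $b$ children per node, used to annotate $N$ objects, their answer is four laws for the optimal depth $L_{opt}$ as $N\to\infty$ [4, end of Section 5.3]. These depend on the sign of a parameter $\lambda$, which is negative when general terms are favoured. They also depend on whether one fixes the fugacity $z$ or the mean number $\bar n$ of terms per object.

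| Law | Regime | Behaviour of $L_{opt}\log b$ stated in [4] |
|---|---|---|
| (A) | $\bar n$ fixed, $\lambda<0$ | $\sim\log N/(1-\lambda)$ |
| (B) | $\bar n$ fixed, $\lambda>0$ | constant |
| (C) | $z$ fixed, $\lambda<0$ | $\sim\log N/(1-\lambda)$ |
| (D) | $z$ fixed, $\lambda>0$ | $\sim\log N$ |

The derivation in [4] is the only one we know of. It replaces a sum by a truncated Euler–Maclaurin formula, expands the resulting dilogarithms in each regime, and fixes the signs of the coefficients in two appendices. It then treats the depth as a continuous variable.

We prove (B), (C) and (D) directly for the exact potential and integer depths. **Law (A) is false as formulated in [4]**, so we disprove it and then prove two amended versions. The model and the laws are due to Hoyle and Brass, but our proofs use none of their intermediate results.

Section 2 sets out the model. Section 3 settles all four regimes and collects the results in Theorem 1. Section 4 gives the amended forms of (A), and Section 5 discusses the outcome. Appendix A locates the sign error behind (A).

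## 2. The lattice gas on a regular tree

Fix an integer $b\ge2$, a penalty strength $\omega>0$ and a real $\lambda$, and put
$$a=b^{\lambda},\qquad c=\omega\log b .$$
A regular tree of depth $L\ge0$ has $b^l$ terms in layer $l$, for $0\le l\le L$. Its leaves are equally likely classes of object, so a term in layer $l$ has information content $l\log b$.

Each of the $N$ objects can receive the $L+1$ terms on the path from the root to its leaf. These are selected independently, the term in layer $l$ with probability
$$p_l=\frac{za^l}{1+za^l},\qquad z>0 .$$
The logarithm of the partition function of one object and the mean number of terms it receives are
$$G_L(z)=\sum_{l=0}^L\log(1+za^l)=-\log\prod_{l=0}^L(1-p_l),\qquad n_L(z)=\sum_{l=0}^Lp_l. \tag{1}$$
Charging $\omega$ per unit of information stored in the tree gives the potential
$$\Omega(L,z)=-N\,G_L(z)+c\sum_{l=0}^L l\,b^l , \tag{2}$$
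which is $\beta\Omega^*$ in Eq. (23) of [4].

At *fixed $z$*, $L_{opt}$ denotes any minimizer of $\Omega(L,z)$ over the integers $L\ge0$.

At *fixed $\bar n>0$* we follow [4] and solve $n_L(z)=\bar n$ at each depth. The function $n_L$ increases continuously and strictly from $0$ to $L+1$. A solution $z_L$ therefore exists, and is unique, precisely when $L\ge\lfloor\bar n\rfloor$. Here $L_{opt}$ denotes any minimizer of $\Omega(L,z_L)$ over these depths.

Constants implied by $O(\cdot)$ may depend on $b,\omega,\lambda$ and on $z$ or $\bar n$, but not on $N$ or $L$. We write $f\asymp g$ when $f/g$ lies between two such positive constants.

## 3. Optimal ontology size

### 3.1. Fixed mean number of terms

We show that a deeper tree always has a smaller partition function:
$$G_{L+1}(z_{L+1})<G_L(z_L)\qquad\text{for all } L\ge\lfloor\bar n\rfloor . \tag{3}$$

**$\bar n$ fixed, $\lambda\le0$.** Let $p_0,\dots,p_L$ be the selection probabilities at depth $L$. Let $q_0,\dots,q_L,q$ be those at depth $L+1$. Since $n_{L+1}(z)>n_L(z)$ for all $z$, we have $z_{L+1}<z_L$. Together with $a\le1$ and the equality of the two means, this gives
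$$p_l>q_l\ge q\quad(0\le l\le L),\qquad \sum_{l=0}^L(p_l-q_l)=q .$$
Now $\prod(1+x_l)\ge1+\sum x_l$ for $x_l\ge0$, so
$$\prod_{l=0}^L\frac{1-q_l}{1-p_l}\;\ge\;1+\sum_{l=0}^L\frac{p_l-q_l}{1-p_l}\;>\;1+\frac{q}{1-q}\;=\;\frac1{1-q}. \tag{4}$$
Thus $(1-q)\prod_{l\le L}(1-q_l)>\prod_{l\le L}(1-p_l)$, which by (1) is (3).

**$\bar n$ fixed, $\lambda>0$.** Read the path from leaf to root. Because $za^l=(za^L)\,a^{-(L-l)}$, the substitution
$$(a,z)\longmapsto(1/a,\;za^L) \tag{5}$$
only reverses the order of $p_0,\dots,p_L$. It preserves both $n_L$ and $G_L$. Hence, for given $\bar n$, the value $G_L(z_L)$ is the same for $\lambda$ and $-\lambda$, and (3) follows from the previous case.

By (3), both terms of $\Omega(L,z_L)$ increase strictly with $L$. So $L_{opt}=\lfloor\bar n\rfloor$ for every $\lambda$ and every $N$.

### 3.2. Fixed fugacity

Adding a layer adds one term to each sum in (2). For $L\ge1$,
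$$\Omega(L,z)-\Omega(L-1,z)=cLb^L-N\log(1+za^L). \tag{6}$$
This has the sign of $T_L-N$, where
$$T_L=\frac{cLb^L}{\log(1+za^L)},\qquad T_0=0 .$$
The denominator is $O(L)$, so $T_L\to\infty$ and a minimizer exists. A minimizer is no worse than its neighbours, so
$$T_{L_{opt}}\le N\le T_{L_{opt}+1}. \tag{7}$$
The upper bound forces $L_{opt}\to\infty$ as $N\to\infty$.

**$z$ fixed, $\lambda\le0$.** Here $\log(1+za^L)\asymp a^L$, so $T_L\asymp Lb^{(1-\lambda)L}$. Taking logarithms in (7) gives
$$\log N=(1-\lambda)L_{opt}\log b+\log L_{opt}+O(1).$$
In particular $L_{opt}\asymp\log N$, so $\log L_{opt}$ may be replaced by $\log\log N+O(1)$.

**$z$ fixed, $\lambda>0$.** Here $\log(1+za^L)\sim\lambda L\log b$, so $T_L\sim(\omega/\lambda)b^L$. Then (7) gives
$$\frac{\omega}{\lambda}+o(1)\;\le\;\frac{N}{b^{L_{opt}}}\;\le\;\frac{b\,\omega}{\lambda}+o(1). \tag{8}$$

### 3.3. Summary of the regimes

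We have proved the following.

**Theorem 1.** *Let $b\ge2$ and $\omega>0$, and consider the potential (2).*

*(i) At fixed $\bar n>0$, for every real $\lambda$ and every $N\ge1$, the unique optimal depth is $L_{opt}=\lfloor\bar n\rfloor$.*

*(ii) At fixed $z>0$, as $N\to\infty$, every optimal depth satisfies*
$$L_{opt}\log b=\begin{cases}\dfrac{\log N-\log\log N}{1-\lambda}+O(1), & \lambda\le0,\\[2ex] \log N+O(1), & \lambda>0.\end{cases}$$

Part (ii) contains (C) and (D). Part (i) contains (B) and refutes (A). It also gives the exact depth of the shallowest admissible tree, which is quoted as $\bar n+1$ in [4].

The further observations made in [4] at fixed $z$ follow as well.

- *Growth occurs through a series of transitions.* The ratio $T_{L+1}/T_L$ tends to $b^{1-\lambda}$ for $\lambda\le0$ and to $b$ for $\lambda>0$, so $T_L$ is eventually strictly increasing. For large $N$ the differences (6) therefore change sign just once. The optimum then moves from $L-1$ to $L$ exactly at $N=T_L$.
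- *For $\lambda>0$ the number of objects per class stays bounded above and below.* This is (8).
- *For $\lambda>0$ the mean number of terms is $L+\text{constant}+o(1)$.* Indeed $L+1-n_L(z)=\sum_{l\le L}(1+za^l)^{-1}$ converges as $L\to\infty$.

## 4. Recovering growth at fixed $\bar n$

Law (A) becomes true under either of two changes to its formulation.

### 4.1. Fixing the mean in the limit of large depth

Let $\lambda<0$. The series $n_\infty(z)=\sum_{l\ge0}za^l/(1+za^l)$ converges locally uniformly and increases strictly from $0$ to $\infty$. So there is a unique $z_\infty>0$ with $n_\infty(z_\infty)=\bar n$.

If this one fugacity is used at every depth, the mean number of terms tends to $\bar n$ as $L\to\infty$. Theorem 1(ii) then gives the growth stated in (A).

### 4.2. The Helmholtz potential

Alternatively, keep the mean exactly equal to $\bar n$ and compare depths using the Legendre transform
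$$\Psi(L)=\Omega(L,z_L)+N\bar n\log z_L,\qquad L\ge\lfloor\bar n\rfloor .$$
This is the usual thermodynamic potential when the particle number is prescribed.

**Theorem 2.** *Let $b\ge2$, $\omega>0$, $\bar n>0$ and $\lambda\ne0$, and put $\kappa=\max(1-\lambda,1)$. Then $\Psi$ has a minimizer, and as $N\to\infty$ every minimizer $L$ satisfies*
$$L\log b=\frac{\log N-\log\log N}{\kappa}+O(1).$$

*Proof.* The function $z\mapsto\Omega(L,z)+N\bar n\log z$ has derivative $N(\bar n-n_L(z))/z$. Its maximum is therefore attained at $z_L$ and equals $\Psi(L)$. For $L>\lfloor\bar n\rfloor$, use $z_{L-1}$ as a trial value for $\Psi(L)$, and $z_L$ as a trial value for $\Psi(L-1)$. With (6) this gives
$$cLb^L-N\log(1+z_{L-1}a^L)\;\le\;\Psi(L)-\Psi(L-1)\;\le\;cLb^L-N\log(1+z_La^L). \tag{9}$$

If $\lambda<0$, then $z_L$ decreases with $L$, and $\bar n\le z_L\sum_{l\ge0}a^l=z_L/(1-a)$. So $z_L\asymp1$. If $\lambda>0$, the reflection (5) turns this into $z_La^L\asymp1$. In either case both logarithms in (9) are $\asymp b^{(1-\kappa)L}$.

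Hence there are constants $0<C_1<C_2$ such that $\Psi(L)-\Psi(L-1)$ is positive when $N<C_1Lb^{\kappa L}$ and negative when $N>C_2Lb^{\kappa L}$. So a minimizer $L$ exists, and it satisfies $N\le C_2(L+1)b^{\kappa(L+1)}$. For large $N$ this forces $L>\lfloor\bar n\rfloor$, and then also $N\ge C_1Lb^{\kappa L}$. Thus $N\asymp Lb^{\kappa L}$, and we take logarithms as in Section 3.2. ∎

For $\lambda<0$ this is law (A). For $\lambda>0$ it gives unbounded growth, so (B) fails for $\Psi$.

## 5. Discussion and Conclusions

At fixed fugacity, the scaling laws come from comparing the cost of the last layer with its benefit, as in (6). Summing the layers in closed form is unnecessary, and avoiding it also yields the transition points and the $\log\log N$ correction. At fixed mean, the inequality (4) replaces the asymptotic expansions and their sign analysis, and it holds at every admissible depth.

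The tools are classical. Comparing neighbouring values is ordinary marginal analysis, and (9) is the standard variational bound for a Legendre transform. Inequality (4) is a special case of the Schur concavity of $\prod(1-p_l)$: spreading a fixed mean more evenly makes it more likely that nothing is selected. Comparisons of this kind for independent trials go back to Hoeffding [5] and Gleser [6], and are surveyed in [7]. The rescaling of $z$ by $a^L$ appears in [4] as an asymptotic device. Here it serves as an exact symmetry.

That symmetry shows that, for the potential (2) at fixed $\bar n$, the optimal depth cannot depend on the sign of $\lambda$. Law (B) holds for $\Omega$, and law (A) holds for $\Psi$, but neither potential satisfies both. Anyone using these laws to judge the size of an ontology must therefore say which potential is meant. All our results concern regular trees with equally likely classes, and we make no claim for general ontology graphs.

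## Appendix A. The sign in law (A)

This appendix is not needed for the proofs. For $\lambda<0$, Section 5.3 of [4] approximates $G_L(z_L)$ by a constant plus $Ka^L$. In the notation of that paper,
$$K=\frac{z_0^2\,f_1'(0)\,f_2''(z_0)}{f_2'(z_0)+z_0f_2''(z_0)} .$$
Growth of $L_{opt}$ requires $K<0$. Appendix B of [4] finds $f_1'(0)<0$ and $f_2''(z_0)<0$, and uses a positive denominator. It then takes the numerator to be negative, although these two signs make it positive. The corrected sign $K>0$ agrees with (3). The simulations of $L_{opt}$ in [4] hold the fugacity fixed, so they test (C) and (D) and could not reveal the problem.

For a numerical illustration, take $b=2$, $\lambda=-1$ and $\bar n=1$. Then $z_1=\sqrt2$, while $z_2\approx0.948$ is the positive root of $2z^3+7z^2=8$. The partition function $e^{G_L(z_L)}$ falls from about $4.12$ at $L=1$ to about $3.55$ at $L=2$.
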